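\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Eu}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\id}{\mathfrak{i}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Finite-dimensional filters for counting observations of a diffusion with additive noise: Application to catastrophe models}
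\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the posterior of a hidden factor that drives the arrival of catastrophes can be carried by finitely many state variables. The factor $X$ is a smooth diffusion in $\R^d$ with additive non-degenerate noise. It is observed through finitely many counting processes with intensities $h(t)\lambda_i(X_t)$, where the $\lambda_i$ are smooth, positive and non-constant, with finite moments. If continuous statistics of a fixed dimension determine the posterior for all starting times and all finitely supported priors, then the seasonal factor $h$ is constant and every $\lambda_i$ is a Gaussian function. For drifts with bounded curl, which include all Lipschitz drifts and all gradients, we give a necessary and sufficient normal form, in every dimension and without a rank condition, and we construct the filter. For gradient drifts, a filter for one prior already forces this normal form. We give an ergodic example with an exact two-dimensional filter.
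\end{abstract}

\section{Introduction}

An insurer who learns the frequency of catastrophes while managing its cover must carry a posterior distribution as a state variable. Baradel \cite{baradel} characterizes and computes the optimal issue of CAT bonds under the assumption that this posterior stays in a family with finitely many parameters. He gives two examples: a seasonal intensity with an unknown level, and a finite list of scenarios. We ask how far this assumption can reach, and in particular whether it survives when the unknown quantity moves, as a climate index does.

This is the counterpart, for counting observations, of Brockett's problem of classifying finite-dimensional filters \cite{brockett}. For observations in white noise, the basic examples are the Kalman filter and the filter of Bene\v{s} \cite{benes}, and non-existence results were obtained in \cite{hms,cm}; see \cite{campillo} for a recent account. The associated Lie algebras have been studied under bounds on the derivatives of the drift \cite{wong} and for gradient drifts \cite{twy}. They have been classified under a maximal rank condition \cite{yauhu}.

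For point processes, exact filters are known for finite Markov chains \cite{bremaud}, and for linear signals with a continuum of Gaussian marks whose total rate does not depend on the signal \cite{rhodes}. For diffusion intensities, there are recursions whose size grows with the number of events \cite{boel}, and approximate methods such as \cite{du}. We are not aware of an earlier classification in this setting.

We consider a smooth diffusion with additive noise and intensities $h(t)\lambda_i(X_t)$. A filter is called universal if it exists, with a fixed dimension, for all starting times and all finitely supported priors. Under Assumption \ref{standing} below, we prove the following.
\begin{itemize}
\item Whatever the drift, a universal filter can exist only if $h$ is constant and the $\lambda_i$ are Gaussian functions (Theorem \ref{thm_nec}).
\item If the drift has bounded curl, a universal filter exists if and only if the model has an explicit normal form (Theorem \ref{thm_main}). This is our main result.
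\item If the drift is a gradient, a filter for one prior exists only if a universal filter does (Theorem \ref{thm_one}).
\end{itemize}
For a static parameter and a positive intensity that is $C^1$ in time, we also show that the assumption of \cite{baradel} allows only combinations of its two examples (Proposition \ref{static}).

The filter is only assumed to be continuous, so we cannot differentiate it. We reach a Lie algebra through the Borsuk--Ulam theorem and a formal version of Krener's maximal rank argument \cite{krener}. We then extend a theorem of Ocone \cite{ocone} on the functions of such an algebra. The curl matrix, the Euler operator and the positivity of a Riccati expression are tools borrowed from \cite{wong,twy,yauhu}, but they lead here to a different structure. In the white noise classifications the sensors are affine. For counting observations, an affine $\log\lambda_i$ is impossible and a quadratic one is forced. The quadratic term grades the Lie algebra, and this grading replaces the rank condition.

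Section 2 sets up the model and treats the static case. Section 3 states the characterization. Section 4 proves that its conditions are necessary, and Section 5 that they are sufficient. Section 6 applies the results to hurricanes driven by a climate index, and Section 7 discusses their scope.

\section{The framework}

\subsection{General framework}

Fix a horizon $T>0$ and a number $p\ge1$ of perils. The hidden factor solves
\[
dX_t=b(X_t)\,dt+dW_t,
\]
where $W$ is a Brownian motion in $\R^d$. A constant invertible volatility matrix reduces to this case by a linear change of variables. Given $X$, the observations $N^1,\dots,N^p$ are independent Poisson processes with intensities $h(t)\lambda_i(X_t)$. We set
\[
\lambda:=\sum_{i\le p}\lambda_i,\qquad \ell_i:=\log\lambda_i,\qquad \J:=\{t\in(0,T):h(t)>0\}.
\]
We write $\E_{t_0,m}$ for the expectation when $X_{t_0}$ has law $m$. The pair $(t_0,m)$ is \emph{admissible} if $\sup_{t_0\le t\le T}\E_{t_0,m}[\lambda(X_t)^n]<\infty$ for all $n$. The following assumption is in force for this model throughout.

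\begin{Assumption}\label{standing}
The drift $b$ is $C^\infty$ and $X$ does not explode. Each $\lambda_i$ is $C^\infty$, positive and non-constant. The function $h$ is continuous and non-negative on $[0,T]$, and it is $C^\infty$ on $\J\ne\emptyset$. Every pair $(t_0,\delta_x)$ is admissible.
\end{Assumption}

Non-explosion and the moment condition hold, for instance, if $b$ is Lipschitz and $\lambda(x)\le Ce^{C|x|}$.

\subsection{Bayesian updates}

A \emph{history} $\zeta$ on $(t_0,t)$, with $t<T$, consists of a word $(i_1,\dots,i_n)$ of perils and of event times $t_0<\zeta_1<\dots<\zeta_n<t$ in $\J$. By Bayes' rule, the posterior of $X_t$ is $M_t^\zeta:=\sigma_t^\zeta/\sigma_t^\zeta(1)$, where
\begin{equation}\label{bayes}
\sigma_t^\zeta(\varphi):=\E_{t_0,m}\Big[\varphi(X_t)\,e^{-\int_{t_0}^th(s)\lambda(X_s)ds}\prod_{j\le n}\lambda_{i_j}(X_{\zeta_j})\Big].
\end{equation}
For an admissible pair and a bounded continuous $\varphi$, this expression is continuous in $(\zeta_1,\dots,\zeta_n,t)$, by uniform integrability.

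\begin{definition}\label{def_filter}
An admissible pair $(t_0,m)$ has a \emph{filter of dimension $k$} if, for each word, there is an $\R^k$-valued statistic $S_t^\zeta$, continuous in $(\zeta_1,\dots,\zeta_n,t)$, such that for any two histories with this word
\[
S_t^\zeta=S_t^{\zeta'}\quad\Longrightarrow\quad M_t^\zeta=M_t^{\zeta'}.
\]
The model has a \emph{universal filter} if, for some $k$, every pair $(t_0,m)$ with $m$ finitely supported has a filter of dimension $k$.
\end{definition}

\begin{remark}
The statistic may depend on $(t_0,m)$ and need not be recursive. The definition covers the situation of \cite{baradel}, in which $M_t=f(P_t)$ a.s., with $f$ continuous and $P$ the solution of a Lipschitz equation driven by the observations. Indeed, both sides are continuous in the event times, which have a positive density, so the identity holds for every history. The same is true if $f$ also depends on $t$.
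\end{remark}

\subsection{The case of a static parameter}

In \cite{baradel}, the intensity is $\Lambda(t,\theta)$, with $\theta$ a fixed unknown element of a Polish space $U$. One family $\mathbf M$ of laws is used for all starting times. It is therefore \emph{stable}: for $m'\in\mathbf M$ and $0\le s\le t\le T$, it contains the normalizations of
\[
\Lambda(t,\cdot)\,m'\qquad\text{and}\qquad e^{-\int_s^t\Lambda(r,\cdot)dr}\,m'.
\]

\begin{proposition}\label{static}
Let $\Lambda$ be positive, continuous, and $C^1$ in $t$. Let $m$ have full support, and let $\sup_t\Lambda(t,\cdot)$ have moments of all orders under $m$. Suppose that $m$ belongs to a stable family which, in the weak topology, is homeomorphic to a subset of $\R^k$. Then there are finitely many functions of time such that every $\Lambda(\cdot,\theta)$ is a multiple of one of them.
\end{proposition}

\begin{proof}
Step 1. We use the classical rank argument for sufficient statistics \cite{bnp}. Let $\chi(t)$ be either $\log\Lambda(t,\cdot)$ or $-\int_0^t\Lambda(r,\cdot)dr$. The normalization of $\exp(\sum_{j\le k+1}\chi(t_j))\,m$ lies in $\mathbf M$ and is continuous in $(t_j)$. It determines the exponent up to a constant.

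If the $\chi'(t_j)$ were linearly independent modulo constants, this map would be locally injective, as one sees by evaluating at finitely many points of $U$. This would contradict invariance of domain. Hence both $\spn\{\Lambda(t,\cdot)\}$ and $\mathcal V:=\spn\{1,\partial_t\log\Lambda(t,\cdot)\}$ are finite-dimensional.

Step 2. Choose interior times $t_1,\dots,t_r$ such that the $\partial_t\log\Lambda(t_j,\cdot)$ form a basis of $\mathcal V/\R$. Let $f\in\mathcal V$. By the inverse function theorem, for small $s$, the function $e^{sf}\prod_j\Lambda(t_j,\cdot)$ is a multiple of a product of $r$ functions $\Lambda(t,\cdot)$. Such products span a finite-dimensional space. So there is a non-trivial relation $\sum_jc_je^{s_jf}=0$ with distinct $s_j$.

A real exponential sum has finitely many zeros, so $f$ takes finitely many values. Thus $U$ splits into finitely many sets on which all elements of $\mathcal V$ are constant. We conclude because $\log\Lambda(t,\cdot)-\log\Lambda(0,\cdot)\in\mathcal V$ for every $t$.
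\end{proof}

The uncertainty then reduces to an unknown level and finitely many scenarios, which are Examples 2.1 and 2.2 of \cite{baradel}. We now return to the moving factor.

\section{Characterization of finite-dimensional filters}

The answer involves the curl of the drift and a potential:
\[
\Omega_{jl}:=\partial_jb_l-\partial_lb_j,\qquad V_t:=h(t)\lambda+\tfrac12\big(\dv b+|b|^2\big).
\]
We write $V$ when $h$ is constant. A \emph{Gaussian function} is a function $c\exp(-\frac12(x-x_\circ)\cdot Q(x-x_\circ))$, where $c>0$ and $Q$ is symmetric and positive semi-definite.

\begin{theorem}\label{thm_nec}
If the model has a universal filter, then $h$ is constant and every $\lambda_i$ is a Gaussian function.
\end{theorem}

\begin{definition}\label{def_nf}
The model is in \emph{normal form} if $h$ is constant and there is an orthogonal splitting $x=(u,w)\in\R^{d_1}\times\R^{d-d_1}$ with the following properties.
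\begin{itemize}
\item[(i)] Each $\lambda_i$ is a Gaussian function of $u$ alone, with matrix $Q_i$.
\item[(ii)] There are an antisymmetric matrix $B$, a polynomial $q$ of degree at most two, and smooth maps $F,\alpha,\beta,\gamma,V_\circ$ such that
\[
b(x)=\nabla F(x)+\big(Bu+\beta(w),\,\gamma(w)\big),\qquad V(x)=q(u)+\alpha(w)\cdot u+V_\circ(w).
\]
\item[(iii)] With $R:=\nabla^2q$, for all $i$, all $w$ and all $n\ge0$,
\[
\begin{pmatrix}Q_i&0\end{pmatrix}\mathbf H^n\begin{pmatrix}\beta(w)\\ \alpha(w)\end{pmatrix}=0,
\qquad\text{where }\ \mathbf H:=\begin{pmatrix}2B&I\\ R&0\end{pmatrix}.
\]
\end{itemize}
\end{definition}

Condition (iii) says that $w$ acts on $u$ only through unobservable modes, in the sense of Kalman. It is enough to check it for $n<2d_1$. When $d_1=d$, the normal form reads: the intensities are Gaussian, $\Omega$ is constant and $V$ is quadratic.

\begin{theorem}\label{thm_main}
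Assume that $\Omega$ is bounded, as it is when $b$ is Lipschitz or a gradient. Then the model has a universal filter if and only if it is in normal form. In that case every prior has a recursive filter of dimension $d_1(2d_1+3)$.
\end{theorem}

\begin{theorem}\label{thm_one}
Let $(0,m)$ be admissible. If this pair has a finite-dimensional filter, then every $\log\lambda_i$ is a polynomial of degree at most two.

If $b$ is a gradient, then this pair has a finite-dimensional filter if and only if the model is in normal form with $B,\alpha,\beta,\gamma$ equal to zero. The model then has a universal filter.
\end{theorem}

\section{Lie algebra properties}

This section proves the necessary conditions. We work on $\J\times\R^d$ with the operator
\begin{equation}\label{defA}
\A:=\partial_t+\tfrac12\Delta+b\cdot\nabla-h\lambda=\partial_t+\tfrac12\sum_j(\partial_j+b_j)^2-V_t.
\end{equation}
Functions are identified with multiplication operators, and $\ad_DD':=[D,D']$. For two functions,
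\begin{equation}\label{gamma}
[[\A,f],g]=\Gamma(f,g):=\nabla f\cdot\nabla g .
\end{equation}
Let $\id$ be the smallest real Lie algebra that contains $1,\ell_1,\dots,\ell_p$ and is stable under $\ad_\A$. Its elements do not involve $\partial_t$. Let $\F$ be the space of functions in $\id$. Freezing the time $t\in\J$ in the coefficients gives a Lie algebra $\id_t$ and a subspace $\F_t\subset\id_t$. By (\ref{gamma}), $\F_t$ is stable under $\Gamma$.

For a smooth function $F$ of $x$, the \emph{change of gauge} $D\mapsto e^FDe^{-F}$ replaces $b$ by $b-\nabla F$ in the last expression of (\ref{defA}). It preserves brackets, functions, principal symbols, $\Omega$ and $V_t$. We keep the same notation after such a change.

\subsection{From a filter to a Lie algebra}

\begin{lemma}\label{lem_rank}
Let $t_0\in\J$, and let $(t_0,m)$ have a filter of dimension $k$. Then the linear forms $\varphi\mapsto m(D\varphi)$ on $C_c^\infty(\R^d)$, for $D\in\id_{t_0}$, form a space of dimension at most $k+p+3$.
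\end{lemma}

\begin{proof}
Step 1. We expand (\ref{bayes}) for short times. Let $\mathcal D:=C_c^\infty(\J\times\R^d)$ and $\bar m:=\delta_{t_0}\otimes m$. Let $(\mathcal P_s)$ be the semigroup of $(t,X_t)$ killed at rate $h\lambda$. Fix a word, and let $s=(s_0,\dots,s_n)$ be the successive gaps between $t_0,\zeta_1,\dots,\zeta_n,t$. For $\varphi\in\mathcal D$,
\begin{equation}\label{product}
\sigma_t^\zeta(\varphi(t,\cdot))=\bar m\,\mathcal P_{s_0}\lambda_{i_1}\mathcal P_{s_1}\cdots\lambda_{i_n}\mathcal P_{s_n}\varphi .
\end{equation}
Dynkin's formula gives $\mathcal P_\tau\varphi=\sum_{j<l}\tau^j\A^j\varphi/j!+O(\tau^l)$ in the supremum norm. The space $\mathcal D$ is stable under $\A$ and under the $\lambda_i$. We expand (\ref{product}) from right to left, and bound the remainders by admissibility and H\"older's inequality. As $s\to0$, the expression (\ref{product}) thus has the asymptotic expansion $\rho(\varphi)$ to every order, where
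\[
\rho:=\bar m\,e^{s_0\A}\lambda_{i_1}e^{s_1\A}\cdots\lambda_{i_n}e^{s_n\A}:\mathcal D\longrightarrow\R[[s]]
\]
is defined by formal power series.

Let $\mathbb K$ be the field of fractions of $\R[[s]]$. Let $\mathcal T$ be the $\mathbb K$-span of the maps $\partial_{s_j}\rho:\mathcal D\to\mathbb K$. We call $\dim_{\mathbb K}\mathcal T$ the rank of the word. It is the largest size of a non-zero minor $\det(\partial_{s_j}\rho(\varphi_l))$.

Step 2. Every word has rank at most $k+2$. Otherwise, take a non-zero minor of size $k+3$. Let $\nu$ be the degree of its lowest homogeneous term. Choose a point $s^*$ with positive coordinates at which this term does not vanish.

Let $G(s)\in\R^{k+3}$ collect the values of (\ref{product}) at the test functions of the minor, and let $G_\circ$ be its expansion up to degree $2\nu+2$. At $\varepsilon s^*$, the Jacobian matrix of $G_\circ$ in the $k+3$ variables of the minor has bounded entries, and its determinant has modulus at least $c\varepsilon^\nu$. Its smallest singular value is therefore at least $c'\varepsilon^\nu$. For an increment $\xi$ in these variables with $|\xi|=\varepsilon^{\nu+2}$, and for small $\varepsilon$, we get
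\[
|G(\varepsilon s^*+\xi)-G(\varepsilon s^*-\xi)|\ge2c'\varepsilon^{2\nu+2}-C\varepsilon^{2\nu+3}>0 .
\]
These increments form a sphere of dimension $k+2$, and they all correspond to histories. The map $(S_t^\zeta,t,\sigma_t^\zeta(1))$ is continuous on this sphere, takes values in $\R^{k+2}$, and determines $G$. By the Borsuk--Ulam theorem it takes equal values at two antipodal points, which is a contradiction.

Step 3. Fix a word of maximal rank $r$. For a differential operator $D$, write $(\rho D)(\varphi):=\rho(D\varphi)$, and set $\mathfrak t:=\{D:\rho D\in\mathcal T\}$. This is a Lie algebra. Indeed, suppose that $\rho D=\eta\rho$ and $\rho D'=\eta'\rho$, where $\eta$ and $\eta'$ are vector fields in $s$ with coefficients in $\mathbb K$. Then $\rho DD'=\eta\eta'\rho$, so $\rho[D,D']=[\eta,\eta']\rho\in\mathcal T$.

Let $f=\sum_in_i\ell_i$ with integers $n_i\ge0$, and append $n_i$ letters $i$ to the word for each $i$. When the new gaps are set to zero, the derivatives of the new series include the $(\partial_{s_j}\rho)e^f$ and $\rho e^f\A$. All its minors of size $r+1$ vanish, and multiplication by $e^f$ is a bijection of $\mathcal D$. Hence $\mathfrak t$ contains
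\[
e^f\A e^{-f}=\A-[\A,f]+\tfrac12\Gamma(f,f).
\]
This is a polynomial in $(n_i)$, so $\mathfrak t$ contains $\A$, the $[\A,\ell_i]$ and the $\Gamma(\ell_i,\ell_j)$. It thus contains the Lie algebra $\g'$ which they generate.

Step 4. For $D_1,\dots,D_{r+1}\in\g'$, every determinant $\det(\rho(D_j\varphi_l))$ vanishes. Setting $s=0$ shows that the $\bar mD_j$ are linearly dependent over $\R$. By (\ref{gamma}), $\g'$ is stable under each $\ad_{\ell_i}$. So $\g'+\spn\{1,\ell_1,\dots,\ell_p\}$ is a Lie algebra, and it contains $\id$. The bound follows.
\end{proof}

\begin{proposition}\label{prop_fd}
Let $t\in\J$. If the model has a universal filter, then $\dim\id_t<\infty$. If one admissible pair $(0,m)$ has a finite-dimensional filter, then $\dim\F_t<\infty$.
\end{proposition}

\begin{proof}
Take finitely many linearly independent elements of $\id_t$. Their coefficients are already linearly independent on some finite subset of $\R^d$. Let $m'$ be uniform on this set. The jets of $\varphi$ at its points can be chosen freely, so the corresponding forms $m'(D\varphi)$ are independent. Lemma \ref{lem_rank} bounds their number.

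For the second claim, let $m'$ be the posterior at time $t$ when no event has occurred. By the Markov property, $(t,m')$ is admissible and has a filter. The law $m'$ has full support, so $f\mapsto fm'$ is injective on $\F_t$. We apply Lemma \ref{lem_rank} again.
\end{proof}

\subsection{The functions of the algebra}

Given an orthogonal splitting $x=(y,z)$, we write $\Eu:=y\cdot\nabla_y$. A \emph{polynomial in $y$} may have coefficients that are smooth functions of $z$.

\begin{lemma}\label{lem_elem}
\begin{itemize}
\item[(i)] If $f$ is smooth and $P(\Eu)f=0$ for a non-zero polynomial $P$, then $f$ is a polynomial in $y$.
\item[(ii)] Let $\B$ be $\frac12\Delta$ plus terms of order at most one, possibly including $\partial_t$. Let $D=Z(x)\cdot\nabla+f$. If the operators $\ad_\B^nD$ have bounded orders at some fixed time, then $Z$ is a polynomial vector field.
\end{itemize}
\end{lemma}

\begin{proof}
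(i) Let $n$ exceed the moduli of the roots of $P$. Subtract from $f$ its Taylor polynomial of degree $n$ in $y$. The remainder solves the same equation. Along a ray $s\mapsto(sy,z)$, it is therefore a combination of terms $s^\mu(\log s)^j$ with $P(\mu)=0$. It is also $O(s^{n+1})$ as $s\downarrow0$, so it vanishes.

(ii) The symbol of order $n+1$ of $\ad_\B^nD$ is $(\xi\cdot\nabla)^n(\xi\cdot Z)$. It vanishes for some $n$. We differentiate this identity in $\xi_j$ and apply $\xi\cdot\nabla$ once more. This gives $(\xi\cdot\nabla)^{n+1}Z_j=0$ for all $\xi$.
\end{proof}

Ocone \cite{ocone} proved that the functions in a finite-dimensional estimation algebra have degree at most two. We need this conclusion when only the space of functions is known to be finite-dimensional.

\begin{lemma}\label{lem_gamma}
Let $\mathcal G\subset C^\infty(\R^d)$ be a finite-dimensional vector space that contains the constants and is stable under $\Gamma$. Then its elements are polynomials of degree at most two.
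\end{lemma}

\begin{proof}
We argue by induction on $d$, the case $d=0$ being trivial.

Step 1. The Hessians are bounded. For $f\in\mathcal G$, the equation $\partial_sf_s=-\frac12\Gamma(f_s,f_s)$, with $f_0=f$, is an ordinary differential equation in $\mathcal G$. On any interval of existence around $0$,
\begin{equation}\label{charac}
\nabla f_s(x+s\nabla f(x))=\nabla f(x).
\end{equation}
Indeed, the difference $\epsilon(s)$ of the two sides solves $\epsilon'=-(\nabla^2f_s)\epsilon$ with $\epsilon(0)=0$. Differentiating in $x$ gives $\nabla^2f_s\,(I+s\nabla^2f)=\nabla^2f$. Hence, on that interval,
\begin{equation}\label{nocaustic}
1+s\mu\ne0\quad\text{for every $x$ and every eigenvalue $\mu$ of }\nabla^2f(x).
\end{equation}
In particular, $\nabla^2f$ is bounded. If moreover $f$ is a polynomial in $y$, then its Hessian does not depend on $y$, so $\nabla_yf$ is affine in $x$.

Step 2. Suppose that $\mathcal G$ contains non-constant affine functions. Let $Y$ be the space of their gradients, and write $x=(y,z)\in Y\times Y^\perp$. For a unit vector $v\in Y$, the derivative $\partial_v$ acts on $\mathcal G$. We claim that it is nilpotent.

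Otherwise, let $g$ be a complex eigenfunction whose eigenvalue $\mu\ne0$ has maximal modulus. By Step 1, $g=\mu^{-2}\partial_v^2g$ is bounded, so $\mu$ is imaginary. Since $\partial_v\Gamma(g,g)=2\mu\Gamma(g,g)$, we have $\Gamma(g,g)=0$. Where $g\ne0$, the real and imaginary parts of $\nabla g/g$ thus have the same norm. This gives $|\nabla\log|g||\ge|\mu|$, which fails at a maximum point of $\log|g|-\frac{|\mu|}2\sqrt{1+|x|^2}$. The claim follows.

So each $f\in\mathcal G$ is a polynomial in $y$. By Step 1, $\partial_vf$ is affine. It belongs to $\mathcal G$, so its gradient lies in $Y$. Hence $f$ is the sum of $f(0,z)$ and a polynomial of degree at most two in $y$ alone. The functions $f(0,\cdot)$ form a space that is stable under $\Gamma$, and the induction hypothesis applies.

Step 3. Suppose that $\mathcal G\ne\R$ contains no non-constant affine function. If $\Gamma(f,f)$ is constant, then $f_s$ exists for all $s$. By (\ref{nocaustic}), $f$ is then affine, hence constant. So $f\mapsto\Gamma(f,f)$ induces an even self-map of a unit sphere of $\mathcal G/\R$.

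As in \cite{kaplan}, this map has a fixed point. Indeed, an even map has even degree, whereas a map without fixed points is homotopic to the antipodal map; on a sphere of dimension zero the map is constant. After scaling and adding a constant, we obtain a non-constant $f\in\mathcal G$ with $|\nabla f|^2=2f$.

Then $f_s=f/(1+s)$ for $s>-1$, and (\ref{nocaustic}) shows that $f$ is convex. Letting $s\downarrow-1$ in (\ref{charac}) shows that $x\mapsto x-\nabla f(x)$ is a smooth retraction onto the closed convex set $C:=\{f=0\}$. So $C$ is a submanifold without boundary, hence an affine subspace. Since $\sqrt{2f}$ is $1$-Lipschitz,
\[
\sqrt{2f(x)}\le\operatorname{dist}(x,C)\le|\nabla f(x)|=\sqrt{2f(x)} .
\]
Thus $f=\frac12|y|^2$ in suitable orthonormal coordinates, and $\Eu=\Gamma(f,\cdot)$ acts on $\mathcal G$.

By Lemma \ref{lem_elem}(i), every $g\in\mathcal G$ is a polynomial in $y$. Its homogeneous components are eigenvectors of $\Eu$ with distinct eigenvalues, so they lie in $\mathcal G$. By Step 1, $g-g(0,z)$ is a polynomial of degree at most two. The induction hypothesis applies to the elements of $\mathcal G$ that depend only on $z$.
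\end{proof}

\subsection{The intensities}

Under the hypothesis of Theorem \ref{thm_nec}, or if one admissible pair $(0,m)$ has a filter, Proposition \ref{prop_fd} and Lemma \ref{lem_gamma} show that $\F_t$ consists of polynomials of degree at most two. This proves the first claim of Theorem \ref{thm_one}.

Let $f\in\F$ be independent of time. After a translation, we can write
\begin{equation}\label{quad}
f(x)=f(0)+c\cdot x-\tfrac12x\cdot Qx,\qquad Q=Q^\top,\quad Qc=0 .
\end{equation}
Let $y$ be the projection of $x$ on the range of $Q$. We have $\Gamma(f,f)=|c|^2+x\cdot Q^2x$ and $\Gamma(f,x\cdot Q^nx)=-2x\cdot Q^{n+1}x$ for $n\ge1$. Both $Q$ and the projection on its range are linear combinations of the $Q^n$ with $n\ge2$. Therefore
\begin{equation}\label{split}
c\cdot x\in\F\qquad\text{and}\qquad|y|^2\in\F .
\end{equation}

\begin{proposition}\label{prop_gauss}
Suppose that the model has a universal filter, or that $b$ is a gradient and one admissible pair $(0,m)$ has a finite-dimensional filter. Then $h$ is constant and every $\lambda_i$ is a Gaussian function.
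\end{proposition}

\begin{proof}
Fix $t\in\J$ and $f$ as in (\ref{quad}). Steps 1 and 2 show that $V_t$ is a polynomial in $y$ and, if $c\ne0$, also a polynomial in the coordinate $x_1$ along $c$.

Step 1. Suppose that the filter is universal, and write $b=(b^y,b^z)$. The change of gauge with $F(y,z)=\int_0^1y\cdot b^y(sy,z)\,ds$ gives $y\cdot b^y=0$. We call this the \emph{radial gauge}. In it, $[\A,\frac12|y|^2]$ equals $\Eu$ plus a constant, so $\Eu$ and $[\Eu,\A]$ belong to $\id$.

Since $\id_t$ is finite-dimensional, a non-zero polynomial in $\ad_\Eu$ annihilates $\A$ at time $t$. On the coefficient of a derivative of order $j$ in $y$, the map $\ad_\Eu$ acts as $\Eu-j$. By Lemma \ref{lem_elem}(i), the coefficients of $\A$ at time $t$ are polynomials in $y$. So are $b$, in this gauge, and $V_t$.

If $c\ne0$, choose instead a gauge in which $b_1=0$. Then $\partial_1=[\A,x_1]\in\id$. The operator $[\partial_1,\A]\in\id$ has order at most one, with vector field $\partial_1b$. This field is polynomial by Lemma \ref{lem_elem}(ii). For large $n$, it follows that $\ad_{\partial_1}^n\A$ is the function $-\partial_1^nV_t$. It belongs to $\F$, so $V_t$ is a polynomial in $x_1$.

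Step 2. Suppose that $b$ is a gradient, and choose the gauge in which $b=0$. By (\ref{split}), $\id$ contains $c\cdot\nabla$ and $\Eu$. Since $[\Eu,\Delta_y]=-2\Delta_y$, the space $\F$ contains
\begin{equation}\label{gradfun}
[\A,c\cdot\nabla]=c\cdot\nabla V_t\qquad\text{and}\qquad-\ad_\Eu(\ad_\Eu+2)\A=\Eu(\Eu+2)V_t .
\end{equation}
Both have degree at most two. In particular, the second is annihilated by $\Eu(\Eu-1)(\Eu-2)$. The claim follows, using Lemma \ref{lem_elem}(i).

Step 3. Take $f=\ell_i$. For the original drift and $\varphi\in C_c^\infty(\R^d)$, an integration by parts gives
\[
\int\Big(\tfrac12|\nabla\varphi|^2+(V_t-h(t)\lambda)\varphi^2\Big)dx=\tfrac12\int|\nabla\varphi-b\varphi|^2dx\ge0 .
\]
Apply this to $\varphi(\cdot-sv)$, with $\varphi\neq0$ and with $v=c$ or $v$ in the range of $Q$. It shows that $\int\lambda_i(x+sv)\varphi(x)^2dx$ grows at most polynomially in $s$. This excludes $c\ne0$, and it excludes negative eigenvalues of $Q$. So $\lambda_i$ is a Gaussian function, with a matrix $Q_i\ne0$.

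Step 4. If $h$ is not constant, it takes two different values on $\J$. Subtracting the corresponding potentials shows that $\lambda$ is polynomial along the range of each $Q_i$. Being bounded, $\lambda$ is invariant under translations in the sum of these ranges. This sum contains a vector $v$ with $Q_iv\ne0$ for all $i$. Then $\lambda(sv)\to0$ as $s\to\infty$, which contradicts $\lambda(0)>0$.
\end{proof}

Theorem \ref{thm_nec} is now proved.

\begin{proof}[Proof of the necessary condition in Theorem \ref{thm_one}]
Let $b$ be a gradient. By Proposition \ref{prop_gauss}, $h$ is constant, so the elements of $\F$ do not depend on time. Let $E:=\spn\{\nabla f(x):f\in\F,\ x\in\R^d\}$, and write $x=(u,w)\in E\times E^\perp$. All elements of $\F$, including the $\ell_i$, depend only on $u$.

Take $f\in\F$ as in (\ref{quad}). By Step 2 above, $V=\sum_jV_j$, with $V_j$ homogeneous of degree $j$ in $y$. By (\ref{gradfun}), $\sum_jj(j+2)V_j$ is a polynomial of degree at most two in $u$ alone. So is each $V_j$ with $j\ge1$. Hence $\partial_vV$ is an affine function of $u$ whenever $v$ lies in the range of the Hessian of an element of $\F$.

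Next, $g:=c\cdot\nabla V$ belongs to $\F$. For $v$ in the range of $\nabla^2g$, the function $\partial_vg=c\cdot\nabla\partial_vV$ is constant by what precedes. So $\nabla^2g=0$, and $g$ is also an affine function of $u$.

The vectors $v$ and $c$ considered above span $E$. Thus $\nabla_uV$ is an affine function of $u$, and $V=q(u)+V_\circ(w)$.
\end{proof}

\subsection{The drift}

We now assume that $\Omega$ is bounded and that the model has a universal filter. Since $h$ is constant, we drop $\partial_t$ from $\A$. Then $\g:=\R\A+\id$ is a finite-dimensional Lie algebra of operators on $\R^d$. Its functions have degree at most two, by Lemma \ref{lem_gamma}.

We call an operator \emph{elementary} if it has the form $v\cdot\nabla+f$, with $v$ a constant vector. This property is preserved by changes of gauge.

\begin{remark}\label{rem_heis}
Let $\B$ be $\frac12\Delta$ plus terms of lower order. If a vector space of elementary operators is stable under $\ad_\B$, then the brackets of its elements are constants. Indeed, these brackets are functions, and their span is stable under $\ad_\B$ by the Jacobi identity. But $[\B,f]$ is a function only if $\nabla f=0$.
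\end{remark}

\begin{lemma}\label{lem_field}
Let $Z$ be a polynomial vector field which is the sum of a gradient and a bounded field. If $[[\Delta,Z\cdot\nabla],Z\cdot\nabla]$ has order at most one, then $Z$ is constant.
\end{lemma}

\begin{proof}
Let $Z'$ be the Jacobian matrix of $Z$, and let $\Sigma$ be its symmetric part. The second order symbol vanishes if and only if
\[
(Z\cdot\nabla)\Sigma=Z'\Sigma+\Sigma Z'^\top .
\]
Suppose that $Z$ has degree $n\ge1$. Its leading part is the locally uniform limit of $s^{-n}Z(s\,\cdot)$ as $s\to\infty$, so it has zero circulation along every loop. It is thus equal to $\nabla\psi$, with $\psi\ne0$ homogeneous of degree $n+1$. With $H:=\nabla^2\psi$, the terms of degree $2n-2$ give $(\nabla\psi\cdot\nabla)H=2H^2$.

At a maximum point $x$ of $|\psi|$ on the unit sphere, $\nabla\psi(x)=\mu x$ with $\mu\ne0$. By homogeneity, $H(x)x=n\mu x$ and $(x\cdot\nabla)H=(n-1)H$. Applying the matrix identity to the vector $x$ gives $n(n-1)\mu^2=2n^2\mu^2$, which is impossible.
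\end{proof}

\begin{lemma}\label{lem_heis}
For each $i$, the components of $\nabla\ell_i$ belong to a finite-dimensional space of elementary operators which contains $1$ and is stable under $\ad_\A$.
\end{lemma}

\begin{proof}
Step 1. We decompose $\A$. Use the coordinates $(y,z)$ associated with $f=\ell_i$, and the radial gauge. The indices $a,a'$ refer to $y$. By Step 1 of the proof of Proposition \ref{prop_gauss}, $b$ and $V$ are polynomials in $y$. So $\Omega$, being bounded, does not depend on $y$. The identity $\partial_j\Omega_{aa'}+\partial_a\Omega_{a'j}+\partial_{a'}\Omega_{ja}=0$ then shows that $\Omega_{aa'}$ is constant.

Since $y\cdot b^y=0$, the sum $\sum_ay_a\Omega_{aj}$ equals $(\Eu+1)b_j$ if $j$ refers to $y$, and $\Eu b_j$ if $j$ refers to $z$. Consequently
\[
b^y=\omega y,\qquad b^z=b_\circ(z)+\sum_ay_aZ_a(z),
\]
where $\omega$ is a constant matrix, the fields $Z_a$ are bounded, and $b_\circ$ has bounded curl.

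The components of $\A$ in the eigenspaces of $\ad_\Eu$ belong to $\g$. Those with eigenvalue at least two are functions, so they have degree at most two in $x$. This leaves
\begin{equation}\label{graded}
\A=\tfrac12\Delta_y+\big(\omega y\cdot\nabla_y+\B\big)+\sum_ay_aK_a+f_2(y),
\end{equation}
and each of the four terms belongs to $\g$. Here $f_2$ is a quadratic form with constant coefficients. The operators $\B$ and $K_a$ act in $z$ alone. Up to the addition of functions of $z$, they are equal to $\frac12\Delta_z+b_\circ\cdot\nabla_z$ and $Z_a\cdot\nabla_z$.

Step 2. Let $D=\sum y_ay_{a'}D_{aa'}\in\g$, where the $D_{aa'}$ are operators in $z$. We claim that $D$ has order zero.

View the elements of $\g$ as differential operators in $z$ whose coefficients are operators in $y$. Their leading symbols in $\partial_z$ multiply as operators in $y$. Suppose that some $D'\in\g$ has order $n$ in $\partial_z$, and that its leading symbol is multiplication by a non-zero real function $\tau(y,z,\xi)$ which is a quadratic form in $y$. Then $[[\Delta_y,D'],D']\in\g$ has order $2n$ in $\partial_z$, with leading symbol
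\[
[[\Delta_y,\tau],\tau]=2|\nabla_y\tau|^2 .
\]
This is again a non-zero quadratic form in $y$. If $D$ had positive order, iteration would produce elements of $\g$ of arbitrarily high order.

Step 3. Define tuples of operators in $z$ by $K^0:=(K_a)_a$ and $K^{n+1}:=[\B,K^n]+\omega^\top K^n$. Taking brackets with the second term of (\ref{graded}) shows that $\sum_ay_aK_a^n\in\g$ for all $n$. So the space $\Kc$ spanned by $1$ and the $K_a^n$ is finite-dimensional. It is stable under $\ad_\B$. We show by induction that the $K_a^n$ are elementary.

Suppose that every $K_a^n$ has order at most one, and that its vector field is the sum of a gradient and a bounded field. This holds for $n=0$. These fields are polynomial by Lemma \ref{lem_elem}(ii). Apply Step 2 to
\[
\Big[\sum_ay_aK_a^{n+1},\sum_ay_aK_a^n\Big]
\]
and take the coefficient of $y_a^2$. It follows that $[K_a^{n+1},K_a^n]$ has order zero. Hence $[[\B,K_a^n],K_a^n]$ has order at most one. By Lemma \ref{lem_field}, $K_a^n=v\cdot\nabla_z+g$ with $v$ constant.

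The operator $[\B,K_a^n]$ then has order at most one, with vector field
\[
\nabla g-\partial_vb_\circ=\nabla(g-v\cdot b_\circ)+\big(\nabla(v\cdot b_\circ)-\partial_vb_\circ\big).
\]
The last term is bounded because $b_\circ$ has bounded curl. So the hypothesis holds for $n+1$.

Step 4. By Remark \ref{rem_heis}, the brackets in $\Kc$ are constants. It follows from (\ref{graded}) that $\spn\{y_a,\partial_{y_a}\}+\Kc$ is stable under $\ad_\A$. This space contains the components of $\nabla\ell_i$, which are linear in $y$. We return to the original gauge.
\end{proof}

\begin{proof}[Proof of the necessary condition in Theorem \ref{thm_main}]
Step 1. Let $\Hc$ be the sum over $i$ of the spaces given by Lemma \ref{lem_heis}. Its brackets are constants, by Remark \ref{rem_heis}. Let $E$ be the space of vectors $v$ such that $v\cdot\nabla+f\in\Hc$ for some $f$, and write $x=(u,w)\in E\times E^\perp$.

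If a function $f$ belongs to $\Hc$, then $[\A,f]\in\Hc$ has vector field $\nabla f$. So $f$ is an affine function of $u$. Applied to the components of $\nabla\ell_i$, this shows that the Gaussian function $\lambda_i$ depends only on $u$. This is (i) of Definition \ref{def_nf}.

Choose operators $\partial_{u_j}+g_j\in\Hc$ for $j\le d_1:=\dim E$. The functions $\partial_{u_j}g_l-\partial_{u_l}g_j$ are constants. By the Poincar\'e lemma with parameter $w$, the field $(g_j)$ is the sum of a gradient $\nabla_uF(u,w)$ and a linear function of $u$ alone. After the corresponding change of gauge,
\[
\Hc\subset\mathcal W:=\spn\{1,u_j,\partial_{u_j}:j\le d_1\}.
\]

Step 2. In this gauge, write $\A=\frac12\Delta+b\cdot\nabla-g$. For each $v\in E$, there is $v'\in E$ such that $\partial_v+v'\cdot u\in\Hc$. Hence $\mathcal W$ contains
\[
[\A,\partial_v+v'\cdot u]=(v'-\partial_vb)\cdot\nabla+\partial_vg+v'\cdot b .
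\]
So $\partial_vb$ is a constant vector of $E$, and then $\nabla_u^2g$ is constant. It follows that $\nabla_u^2V$ is constant.

A further change of gauge by a polynomial of degree two in $u$ preserves $\mathcal W$. It reduces the drift to $(Bu+\beta(w),\gamma(w))$, with $B$ antisymmetric and $\beta(0)=0$. We can also write $V=q(u)+\alpha(w)\cdot u+V_\circ(w)$ with $\alpha(0)=0$. Collecting the changes of gauge in $F$ gives (ii).

Step 3. Consider the column of operators $\Xi:=(u,\nabla_u-Bu)$. Its components and $1$ form a basis of $\mathcal W$. A direct computation from (\ref{defA}) gives
\[
[\A,\Xi]=\mathbf H\,\Xi+\begin{pmatrix}0\\ \nabla q(0)\end{pmatrix}+\begin{pmatrix}\beta(w)\\ \alpha(w)\end{pmatrix}.
\]
Let $\theta$ be a row vector with $\theta\,\Xi\in\Hc$. Since $[\A,\theta\,\Xi]\in\mathcal W$, the function $\theta\binom{\beta(w)}{\alpha(w)}$ is constant. It vanishes at $w=0$, so it is zero. Moreover $\theta\mathbf H\,\Xi\in\Hc$. Starting from the rows of $(Q_i\ \ 0)$ and iterating gives (iii).
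\end{proof}

\section{Construction of the filter}

The next result completes the proofs of Theorems \ref{thm_main} and \ref{thm_one}.

\begin{proposition}\label{prop_suff}
If the model is in normal form, then every pair $(t_0,m)$ is admissible and has a recursive filter of dimension $d_1(2d_1+3)$.
\end{proposition}

\begin{proof}
The intensities are bounded, which gives admissibility. We may take $t_0=0$.

Step 1. Since $X$ does not explode, Girsanov's theorem gives, for $\varphi\ge0$,
\begin{equation}\label{wiener}
\sigma_t^\zeta(\varphi)=\E^\circ_m\Big[\varphi(X_t)\exp\Big(\int_0^tb(X_s)\circ dX_s-\int_0^tV(X_s)ds\Big)\prod_j\lambda_{i_j}(X_{\zeta_j})\Big].
\end{equation}
Here $X=(u,w)$ is a Brownian motion under $\E^\circ_m$, and $\circ$ denotes the Stratonovich integral. The exponent is the sum of $F(X_t)-F(X_0)$, a functional of $w$, and
\[
I(u)+\int_0^t\beta(w_s)\cdot du_s-\int_0^t\alpha(w_s)\cdot u_s\,ds,
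\qquad I(u):=\int_0^tBu_s\cdot du_s-\int_0^tq(u_s)ds .
\]

Step 2. We remove the coupling. Condition on $X_0$ and on the path $w$, and solve
\[
\delta'=2B\delta+\eta+\beta(w),\qquad\eta'=R\delta+\alpha(w),\qquad\delta_0=\eta_0=0 .
\]
By (iii) and the variation of constants formula, $Q_i\delta\equiv0$. The shift $u\mapsto u+\delta$ therefore leaves the factors $\lambda_{i_j}$ unchanged. By the Cameron--Martin formula, it introduces the density $\exp(-\int\delta'\cdot du-\frac12\int|\delta'|^2ds)$.

After the shift, the terms of the exponent that depend on $u$ are $I(u)$, the terms in $F$, and
\[
\int_0^t(B\delta+\beta-\delta')\cdot du-\int_0^t(B\delta'+R\delta+\alpha)\cdot u\,ds=-(B\delta_t+\eta_t)\cdot u_t .
\]
Apart from $I(u)$, they involve only the endpoints of $u$. Consequently
\begin{equation}\label{factor}
\sigma_t^\zeta(\varphi)=\int m(du_0,dw_0)\int\mathsf K_t^\zeta(u_0,u)\,\Psi_t\varphi(u_0,w_0,u)\,du,
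\end{equation}
where $\Psi_t\varphi$ does not depend on the history, $\Psi_t1>0$, and
\[
\mathsf K_t^\zeta(u_0,u)\,du:=\E^\circ_{u_0}\Big[e^{I}\prod_j\lambda_{i_j}(u_{\zeta_j});\ u_t\in du\Big].
\]

Step 3. We show that $\Theta_t^\zeta:=\log\mathsf K_t^\zeta$ is a polynomial of degree at most two in $(u_0,u)$. First take a short interval without events, and write the path as a straight line plus a Brownian bridge. Then $I$ is a polynomial of degree two in the endpoints and the bridge. Its quadratic part in the bridge does not depend on the endpoints, and it tends to zero in $L^2$ with the length of the interval. The formula for Gaussian integrals of such functionals \cite[Chapter 6]{janson} gives the claim. By Brownian scaling, the coefficients are smooth in the length.

In general, we subdivide the gaps between events. By the Markov property, $\mathsf K_t^\zeta$ is then the integral of the exponential of a quadratic polynomial over finitely many intermediate positions. Such an integral is either infinite for all endpoints, or the exponential of a quadratic polynomial. The first case is excluded by (\ref{factor}), since $\sigma_t^\zeta(1)<\infty$. The same representation shows that the coefficients are continuous in the event times and in $t$.

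Step 4. Let $S_t^\zeta$ be the list of the $d_1(2d_1+3)$ non-constant coefficients of $\Theta_t^\zeta$. By (\ref{factor}), it determines $M_t^\zeta$ at time $t$. At an event of type $i$, one adds $\ell_i(u)$ to $\Theta$. Between events, the forward equation for $\mathsf K$ reads
\[
\partial_t\Theta=\tfrac12\Delta_u\Theta+\tfrac12|\nabla_u\Theta-Bu|^2-q(u),
\]
which is a closed Riccati system for $S$.
\end{proof}

\section{Example: hurricanes driven by a hidden climate index}

We take one peril and a scalar index $X$. Every drift is then a gradient. By Theorem \ref{thm_one}, an admissible prior has a finite-dimensional filter if and only if $h$ is constant, $\lambda$ is a Gaussian function, and
\begin{equation}\label{scalar}
b'+b^2+2h\lambda\quad\text{is a polynomial of degree at most two.}
\end{equation}

\subsection{The Ornstein--Uhlenbeck case}

Let $b$ be affine. Then (\ref{scalar}) would force the non-constant Gaussian function $\lambda$ to be a polynomial. So no intensity satisfying Assumption \ref{standing} gives a finite-dimensional filter, for any admissible prior. This covers the log-Gaussian model $\lambda(x)=e^x$, as well as $\lambda(x)=1+x^2$ and the logistic link.

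\subsection{The ground state case}

We adapt the change of drift of Bene\v{s} \cite{benes}. Take $h\equiv1$ and $\lambda(x)=\lambda_\circ e^{-Q(x-x_\circ)^2/2}$ with $\lambda_\circ,Q>0$, and fix $R>0$. The operator
\[
-\tfrac12\partial_x^2+\tfrac12Rx^2-\lambda(x)
\]
is a bounded perturbation of the harmonic oscillator. It has a smooth positive ground state $\psi\in L^2(\R)$, with eigenvalue $e_\circ$.

Set $b:=\psi'/\psi$. The scale density $\psi^{-2}$ is integrable at neither end of the line. So $X$ does not explode, and it is ergodic with invariant density proportional to $\psi^2$. Moreover
\[
V=\lambda+\frac{\psi''}{2\psi}=\tfrac12Rx^2-e_\circ,
\]
so (\ref{scalar}) holds.

For $P=(P^1,P^2)\in(0,\infty)\times\R$, let $f(P)$ be the law with density proportional to
\[
\psi(x)\exp\big(-\tfrac12P^1x^2+P^2x\big).
\]
By (\ref{wiener}), the density of $\sigma_t^\zeta$ divided by $\psi$ solves $\partial_tg=\frac12g''-Vg$ between events, and it is multiplied by $\lambda$ at each event. If the prior is $f(P_0)$, the posterior is therefore exactly $f(P_t)$, where
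\[
dP_t^1=\big(R-(P_t^1)^2\big)dt+Q\,dN_t,\qquad dP_t^2=-P_t^1P_t^2\,dt+Qx_\circ\,dN_t .
\]
In the insurer's filtration, $P$ is a piecewise deterministic Markov process that jumps at rate $\int\lambda\,df(P)$. Two state variables thus carry all the information on future hurricanes, although the index keeps moving.

By Theorem \ref{thm_one}, multiplying this intensity by a non-constant seasonal factor $h$ destroys the filter. The filter survives if the index itself runs on the seasonal clock, that is, if $dX_t=h(t)b(X_t)dt+\sqrt{h(t)}\,dW_t$. This is a deterministic time change, and one replaces $dt$ by $h(t)dt$ in the equations for $P$.

\section{Benefits and limits}

For a diffusion with additive noise and a drift with bounded curl, the existence of a universal filter can now be read from the coefficients. When the drift is a gradient, no special choice of prior helps. These results tell the modeller when a catastrophe model with a moving factor can be given an exact finite-dimensional state, as the approach of \cite{baradel} requires. They also show that seasonality, which is harmless for a static level, rules out a universal filter for such a factor.

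Several cases remain outside the results. Without a bound on the curl, we determine the intensities and the seasonal factor of a model with a universal filter, but not its drift. For a single prior and a drift that is not a gradient, we prove only that the $\log\lambda_i$ have degree at most two. We do not treat state-dependent or degenerate noise, jumps of the factor, or a continuum of marks. Finally, our filters are exact and determine the whole posterior. The results do not exclude accurate approximations of low dimension, or smaller statistics that suffice for one particular decision.

\end{document}
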